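# An Infinite-Depth Perspective of GANs: Limiting Losses and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A GAN trained with the Integral Probability Metric (IPM) loss and an infinitely wide discriminator minimizes the Maximum Mean Discrepancy (MMD) of the discriminator's Neural Tangent Kernel (NTK). We ask what it minimizes when the discriminator is also very deep. The normalized NTK becomes constant off the diagonal, but we show that the loss has a nontrivial limit, which we identify for data on a sphere. It is an energy-type distance in the ordered phase and a Riesz energy at the edge of chaos, where ReLU yields Coulomb's potential $1/|x-y|$. In the chaotic phase, it switches at an explicit threshold from a Riesz energy to the squared $L^2$ distance. We then prove that depth makes training converge globally. With one fixed piecewise linear activation, in every dimension, deep enough discriminators bring any bounded initial density arbitrarily close to any Lipschitz target density. Ordinary ReLU discriminators do so in dimensions two and three.

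## 1 Introduction

Franceschi et al. (2022) showed that the loss of a GAN's generator is shaped by the architecture of its discriminator. For the IPM objective and a wide discriminator reset at each step, this loss is the squared MMD of the NTK. Their result makes it possible to ask how each architectural choice changes the loss.

Existing theory suggests that depth is useless or harmful in this respect. At fixed depth, ReLU NTKs have essentially the same spectral decay as shallow ones (Bietti & Bach, 2021). As depth grows, the normalized NTK takes the same value on all pairs of distinct inputs.

However, the generator only uses the gradient of the discriminator, so it does not see this constant. Its training is governed by what the usual limit discards. We determine this remainder, with three results.

- We identify the limit of the centered NTK in the ordered, critical and chaotic phases (Theorem 1).
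- We identify the limiting loss. It is not always the MMD of the limiting kernel: beyond a sharp threshold, the first layer takes over and produces an $L^2$ distance (Theorem 2).
- We prove convergence to the target as depth and training time grow, with no relation required between the two (Theorem 3). The initialization need not be close to the target, and both may have disconnected supports.

## 2 Related Work

**Deep NTKs.** The degeneracy of the NTK in the three phases, and the rates at which it occurs, were studied by Hayou et al. (2019), Jacot et al. (2019) and Xiao et al. (2020). Buchanan et al. (2021) and Wang et al. (2021) bound the decay of deep ReLU kernels, after subtracting a constant, in order to classify curves.

The closest work to Theorem 1 is that of Terjék & González-Sánchez (2025). For critical ReLU-like networks, they approximate the NTK by an affine function of the inverse distance between last-layer features. They determine this inverse distance up to a bounded error, and the term $1/|x-y|$ is visible in their estimate. We use their observation that the map propagating inverse distances is convex.

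Liang & Tran-Bach (2022) relate compositional kernels to branching processes. The Schröder and Abel functions used below, and their constructions, are classical in that theory (Slack, 1968; Athreya & Ney, 1972).

**Convergence of MMD flows.** Arbel et al. (2019) prove convergence under a condition on the trajectory. Coulomb-type potentials were built into GANs by Unterthiner et al. (2018). For the exact Coulomb kernel, global convergence is due to Boufadène & Vialard (2025) and Chizat et al. (2026). For smoother Riesz kernels, including those with the regularity of a ReLU NTK in dimension at least two, the latter obtain local convergence. Rosenzweig et al. (2026) study the flows of non-smooth energy kernels.

Kernels of vanishing bandwidth lead to porous medium equations (Lions & Mas-Gallic, 2001). This gives global guarantees for concave or log-concave targets (Javanmard et al., 2020; Craig et al., 2023), and we borrow from this literature the use of entropy to obtain compactness. We are not aware of an earlier unconditional global guarantee for the MMD flow of a multilayer NTK in dimension at least two.

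## 3 Limits of the Usual Infinite-Depth Analysis

Data lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$. Densities and $L^p$ norms refer to the uniform probability measure, and $\nabla,\Delta$ are the spherical gradient and Laplacian. We write $\mathcal W_1$ for the earth mover's distance.

### 3.1 GANs with a Wide and Deep Discriminator

The discriminator is an infinitely wide multilayer perceptron with $L$ hidden layers, in the NTK parameterization. Its first layer has weights and biases of variance $1/2$. The first preactivations at $x$ and $y$ therefore have correlation

$$t=t(x,y)=\frac{1+x\cdot y}{2}=1-\frac{|x-y|^2}{4}\in[0,1].$$

**Assumption 1 (Architecture).** The other layers have weight and bias variances satisfying $\sigma_w^2\,\mathbb E\phi(Z)^2+\sigma_b^2=1$, where $\sigma_w>0$ and $Z\sim\mathcal N(0,1)$. The activation $\phi$ is of one of two types.

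- *ReLU-like*: $\phi(z)=b_0+b_1z+b_2|z|$ with $b_2\neq0$. We then set $\nu=1/2$.
- *Smooth*: $\phi$ is $C^\infty$ and not affine, with polynomially bounded derivatives. We then set $\nu=1$.

This assumption is in force throughout. For standard Gaussians $Z,Z'$ with correlation $t$, let $\psi(t)=\sigma_w^2\,\mathbb E[\phi(Z)\phi(Z')]+\sigma_b^2$. This is a power series with nonnegative coefficients, with $\psi(1)=1$ and $\psi'(t)=\sigma_w^2\,\mathbb E[\phi'(Z)\phi'(Z')]$ (Daniely et al., 2016). The NTK is $k_L(x,y)=\Theta_L(t(x,y))$, where (Jacot et al., 2018)

$$t_0=\Theta_0=t,\qquad t_{i+1}=\psi(t_i),\qquad \Theta_{i+1}=\psi'(t_i)\,\Theta_i+t_{i+1}.\tag{1}$$

Let $\alpha$ and $\beta$ be the generated and target distributions. Following Franceschi et al. (2022), training the discriminator from zero for a time $\tau_L$ with the IPM loss gives

$$f_\alpha=\tau_L\int k_L(\cdot,y)\,d(\alpha-\beta)(y).$$

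We study their non-interacting model of the generator, with training time $\ell$:

$$\partial_\ell\alpha_\ell=\nabla\cdot(\alpha_\ell\nabla f_{\alpha_\ell}).\tag{2}$$

It is the Wasserstein gradient flow of $\mathscr C_L(\alpha)=\frac{\tau_L}{2}\mathrm{MMD}^2_{k_L}(\alpha,\beta)$. The value of $\tau_L$ only sets the unit of time. We take it to be the reciprocal of the eigenvalue of $k_L$ on linear functions.

### 3.2 What the Normalized Kernel Misses

Let $\chi=\psi'(1)$. The network is *ordered* if $\chi<1$, *critical* if $\chi=1$, and *chaotic* if $\chi>1$. For $t<1$, the ratio $\Theta_L(t)/\Theta_L(1)$ tends respectively to $1$, $\nu/(1+2\nu)$ and $0$. Since $\alpha-\beta$ has zero mass, these constants say nothing about (2).

To go further, let $q$ be the smallest fixed point of $\psi$ in $[0,1]$, and let $\gamma=\psi'(q)$. If $\chi\le1$, then $q=1$ and $\gamma=\chi$. If $\chi>1$, then $q<1$ and $\gamma<1$, and we define

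$$p=\frac{\log(1/\gamma)}{\log\chi}\in(0,\infty].$$

## 4 Infinite-Depth Analysis of GANs

We consider in turn the kernel, the loss and the dynamics. All proofs are in the appendix.

### 4.1 The Limiting Kernel

The limit is described by the functions that linearize $\psi$. For $0<\gamma<1$, the *Schröder function* $Q=\lim_L\gamma^{-L}(t_L-q)$ solves $Q\circ\psi=\gamma Q$. For $\chi=1$, the *Abel function*, given by $U(0)=0$ and $U'=\lim_L t_L'/(t_{L+1}-t_L)$, solves $U\circ\psi=U+1$.

**Theorem 1 (Limiting kernel).** *Suppose that $\gamma>0$. With $a_L$ as below, $(\Theta_L-\Theta_L(0))/a_L$ converges locally uniformly on the complex unit disc to a power series $\Theta_\infty$ with nonnegative coefficients. Up to a positive factor and an additive constant, $\Theta_\infty$ is given by the following table.*

| Phase | $a_L$ | $\Theta_\infty$ | Order as $y\to x$ |
|---|---|---|---|
| Ordered, ReLU-like | $\chi^{L/2}$ | $-\sqrt{-Q}$ | $-\lvert x-y\rvert$ |
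| Ordered, smooth | $L\chi^L$ | $Q$ | $-\lvert x-y\rvert^2$ |
| Critical | $1$ | $U$ | $\lvert x-y\rvert^{-2\nu}$ |
| Chaotic | $L\gamma^L$ | $Q$ | $\lvert x-y\rvert^{-2p}$ |

*In the critical phase, $\Theta_\infty=\frac{\nu}{1+2\nu}U$ exactly.*

In particular, the rescaled gradient of $k_L$ converges off the diagonal. Only at criticality does the force between two distinct points survive without rescaling.

### 4.2 The Limiting Loss

Theorem 1 does not see mass that concentrates on the diagonal. This mass can dominate the loss.

**Definition 1 (Localizing discriminator).** The discriminator is *localizing* in dimension $d$ if it is chaotic with $2p>d-2$, that is,

$$\gamma\,\chi^{d/2-1}<1,\tag{3}$$

or if it is critical and smooth with $d=2$.

**Theorem 2 (Limiting loss).** *Let $\alpha,\beta$ be probability densities in $L^2$.*

1. *If the discriminator is localizing, then $\mathscr C_L(\alpha)\to\frac12\|\alpha-\beta\|_2^2$.*
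2. *Otherwise, and excluding the chaotic boundary case $2p=d-2$, the kernel $\Theta_\infty$ is integrable, $\tau_La_L$ tends to some $\tau_\infty\in(0,\infty)$, and*
$$\mathscr C_L(\alpha)\to\frac{\tau_\infty}2\iint\Theta_\infty(t(x,y))\,d(\alpha-\beta)(x)\,d(\alpha-\beta)(y).$$

**Remark 1 (Location of the threshold).** One might expect the transition at $2p=d$, where $\Theta_\infty$ ceases to be integrable. It occurs at $2p=d-2$ instead. The first layer contributes $t\,t_L'$ to the NTK. Off the diagonal, this term is smaller than the centered kernel by a factor of order $L$, but it is more singular by two powers of $|x-y|$.

### 4.3 Convergence of the Generated Distribution

For bounded densities $\alpha_0$ and $\beta$, equation (2) has a unique global solution whose density is bounded on bounded time intervals (Lemma 3).

**Theorem 3 (Global convergence).** *Suppose that either*

- *(a) the discriminator is localizing in dimension $d$, or*
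- *(b) it is critical and ReLU-like, and $d\in\{2,3\}$.*

*For all $M\ge1$ and $\varepsilon>0$, there are $L_0$ and $T$ with the following property. For all probability densities such that $\|\alpha_0\|_\infty$, $\|\beta\|_\infty$ and $\|\nabla\beta\|_2$ are at most $M$,*

$$\mathscr C_L(\alpha_\ell)+\mathcal W_1(\alpha_\ell,\beta)\le\varepsilon\qquad\text{for all }L\ge L_0\text{ and }\ell\ge T.$$

The proof works directly at finite depth. An entropy estimate provides times at which the distribution is nearly stationary and has some regularity, uniformly in $L$. A maximum principle for the limiting loss then shows that the only stationary state with this regularity is the target.

The result transfers to finite training sets. ReLU kernels have a conical point on the diagonal, so we let two coinciding points exert on each other any force of norm at most $\tau_L\sup|\nabla k_L|$. This covers Filippov solutions.

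**Corollary 1 (Finite training sets).** *In Theorem 3, fix $L\ge L_0$ and $\ell\ge T$. Replace $\alpha_0$ and $\beta$ in (2) by empirical measures of $N$ independent samples from each, and let $\hat\alpha_\ell$ be any particle solution. Almost surely, $\limsup_{N\to\infty}\mathcal W_1(\hat\alpha_\ell,\beta)\le\varepsilon$.*

## 5 Study of Specific Activations

### 5.1 ReLU Discriminators and Coulomb's Law

ReLU with $\sigma_w^2=2$ and $\sigma_b=0$ is critical. Appendix A.1 gives

$$\Theta_\infty(t(x,y))\sim\frac{3\sqrt2\,\pi}{4\,|x-y|}\qquad\text{as }y\to x.$$

At short range, generated points therefore repel each other, and are attracted to data points, by an inverse-square force. This holds in every dimension, although every finite-depth kernel is Lipschitz. Theorem 3 applies on $\mathbb S^2$ and $\mathbb S^3$. Since $\tau_L$ has a finite positive limit, it also holds with any fixed discriminator training time.

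For $\sigma_w^2<2$, the network is ordered. The limiting kernel then has the conical singularity of the energy distance, and the unnormalized signal decays as $(\sigma_w^2/2)^{L/2}$.

### 5.2 Discriminators That Converge in Every Dimension

Take $\sigma_b=0$ and $\mathbb E\phi(Z)=0$. Then $q=0$, the network is chaotic, and $\gamma=\sigma_w^2(\mathbb E\phi'(Z))^2$. Condition (3) always holds for $d=2$.

- For the centered ReLU $\phi(z)=z_+-1/\sqrt{2\pi}$, we have $\chi=\pi/(\pi-1)$ and $\gamma=\chi/2$. Condition (3) holds exactly when $d\le3$.
- For $\phi(z)=\sin(bz)$, we have $\chi=b^2\coth b^2$ and $\gamma=b^2/\sinh b^2$. In any given dimension, (3) holds for large $b$.
- For the centered absolute value $\phi(z)=|z|-\sqrt{2/\pi}$, we have $\gamma=0$.

**Corollary 2 (One activation for all dimensions).** *With the centered absolute value, the conclusion of Theorem 3 holds for every $d\ge2$.*

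## 6 Conclusion

Very deep discriminators define nontrivial losses, selected by their initialization, and some of these losses force global convergence.

Several questions remain open. Theorem 3 gives no explicit values of $L_0$ and $T$, nor exact convergence at a fixed depth. We do not claim that convergence fails outside its hypotheses. Finally, width is sent to infinity before depth, and the discriminator is reset at every step of a non-interacting generator.

## Appendix A: Proofs

Constants $c,C>0$, and those implicit in $\asymp$, may depend on $\psi$ and $d$. They do not depend on $L$, except in Appendix A.5.

### A.1 Proof of Theorem 1

The function $\psi$ is increasing and strictly convex on $[0,1]$. For ReLU-like activations,

$$\psi'(t)=\chi-\kappa\arccos t,\qquad \kappa=2\sigma_w^2b_2^2/\pi.\tag{4}$$

For smooth ones, $\psi\in C^\infty[0,1]$ and $\psi''(1)>0$. In both cases, $\psi''(1-\epsilon)\sim A\epsilon^{\nu-1}$ as $\epsilon\to0$, for some $A>0$.

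For $t\in(0,1)$, set $\epsilon_i=1-t_i$ and $D_i=t_i'=\prod_{j<i}\psi'(t_j)$. Differentiating (1) gives

$$\Theta_{i+1}'=\psi'(t_i)\Theta_i'+\psi''(t_i)D_i\Theta_i+D_{i+1}.\tag{5}$$

We divide by $D_{i+1}$ and sum over $i$:

$$\Theta_L'=D_LS_L,\qquad S_L=L+1+\sum_{i<L}\frac{\psi''(t_i)}{\psi'(t_i)}\Theta_i.\tag{6}$$

It suffices to prove that $\Theta_L'/a_L$ converges pointwise on $(0,1)$. These series have nonnegative coefficients, so they are then locally bounded on the disc and Vitali's theorem applies.

For later use, we also prove

$$\Theta_L'(t)\le Ca_L(1-t)^{-1-\eta},\tag{7}$$

where $\eta$ equals $-\nu$, $\nu$ and $1+p$ in the ordered, critical and chaotic phases respectively. As $\Theta_L'$ is nondecreasing, it is enough to check (7) near $t=1$.

**Ordered phase.** Here $t_i$ increases and $\epsilon_i\le\chi^i$. Both $\psi'(t_i)/\chi$ and $\epsilon_{i+1}/(\chi\epsilon_i)$ equal $1-O(\chi^{\nu i})$, and they are bounded below when $t$ is. Their products therefore converge, uniformly on $[\delta,1]$ for each $\delta>0$, to positive continuous functions equal to $1$ at $t=1$. Hence

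$$\chi^{-L}\epsilon_L\to-Q,\qquad \chi^{-L}D_L\to Q',\qquad -Q(t)\sim1-t\ \text{ as }t\to1.$$

By (1), $\Theta_i\le1/(1-\chi)$, and $\Theta_i$ tends to this value.

If $\nu=1$, then $S_L/L$ tends to a positive constant. If $\nu=1/2$, the summands in (6) grow geometrically, and $S_L\sim c\,\chi^{-L/2}(-Q)^{-1/2}$. This gives the first two rows of the table. For $t\ge1/2$, the bounds $D_L\le\chi^L$ and $\epsilon_i\ge c\chi^i\epsilon_0$ give (7).

**Critical phase.** Integrating the asymptotics of $\psi''$ yields

$$1-\psi'(1-\epsilon)\sim\frac A\nu\epsilon^\nu,\qquad \psi(1-\epsilon)-(1-\epsilon)\sim\frac{A\,\epsilon^{1+\nu}}{\nu(1+\nu)}.$$

Since $t_i\uparrow1$, we get $\epsilon_{i+1}^{-\nu}-\epsilon_i^{-\nu}\to A/(1+\nu)$. Consequently,

$$A\epsilon_i^\nu\sim\frac{1+\nu}{i},\qquad 1-\psi'(t_i)\sim\frac{1+\nu}{\nu i},\qquad t_{i+1}-t_i\sim\frac{\epsilon_i}{\nu i}.$$

Let $c_\nu=\nu/(1+2\nu)$. The sequence $y_i=\Theta_i-c_\nu i$ satisfies $y_{i+1}=\psi'(t_i)y_i+o(1)$, so $\Theta_i\sim c_\nu i$. Then (6) gives

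$$S_L\sim c_\nu(1+\nu)\sum_{i<L}\frac1{\epsilon_i}\sim\frac{c_\nu\,\nu L}{\epsilon_L}\sim\frac{c_\nu}{t_{L+1}-t_L}.$$

Thus $\Theta_L'\sim c_\nu V_L$, where $V_L=D_L/(t_{L+1}-t_L)$. By the mean value theorem,

$$\frac{\psi'(t_i)}{\psi'(t_{i+1})}\le\frac{V_{i+1}}{V_i}\le1.$$

So $V_L$ decreases to a limit $U'$, and telescoping shows that

$$\frac{\psi'(t)}{\psi(t)-t}\le U'(t)\le\frac1{\psi(t)-t}.$$

The identity $\psi'\cdot(V_L\circ\psi)=V_{L+1}$ shows that $U\circ\psi-U$ is constant. By the last display, this constant is $\lim_i\int_{t_i}^{t_{i+1}}U'=1$. The same display gives, as $t\to1$,

$$U'(t)\sim\frac{\nu(1+\nu)}{A}(1-t)^{-1-\nu},\qquad U(t)\sim\frac{1+\nu}A(1-t)^{-\nu}.\tag{8}$$

For ReLU, $A=1/(\pi\sqrt2)$, which yields the constant of Section 5.1.

Finally, let $t\ge1/2$. From $\Theta_i\le i+1$ we get $S_L\le CL^2\epsilon_L^{\nu-1}$. From $V_L\le V_0$ we get $D_L\le C(\epsilon_L/\epsilon_0)^{1+\nu}$. Since $\epsilon_L(t)^\nu\le\epsilon_L(1/2)^\nu\le C/L$, this proves (7).

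**Chaotic phase.** Now $t_i\to q$ geometrically, locally uniformly in $t$. Hence $\gamma^{-L}D_L\to Q'$ and $\Theta_i\to q/(1-\gamma)$. By (6), $S_L/L$ tends to a positive constant, which proves convergence.

Fix $t_*\in(q,1)$ with $\psi'(t_*)>1$. For $t\in[t_*,1)$, let $j$ be the first index such that $t_j<t_*$.

Before $j$, the $\epsilon_i$ grow at least geometrically, so $\sum_{i<j}\epsilon_i^\nu\le C$. Both $\psi'(t_i)$ and $\epsilon_{i+1}/\epsilon_i$ exceed $1$ and equal $\chi-O(\epsilon_i^\nu)$. Therefore, for $i\le j$,

$$\epsilon_i\asymp\chi^i\epsilon_0,\qquad D_i\le\chi^i,\qquad\Theta_i\le C\chi^i.$$

In particular, $\chi^j\asymp1/\epsilon_0$. Since $t_j\in[\psi(t_*),t_*]$, we obtain $Q(t)=\gamma^{-j}Q(t_j)\asymp\epsilon_0^{-p}$.

From $j$ on, a product of $m$ consecutive factors $\psi'(t_i)$ is at most $C\gamma^m$. Thus $\Theta_i\le C(1+\chi^j\gamma^{i-j})$ for $i\ge j$. Altogether, for every $L\ge1$,

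$$D_L\le C\gamma^L(\chi/\gamma)^j\le C\gamma^L\epsilon_0^{-1-p},\qquad S_L\le C\Big(L+\chi^j+\sum_{i<j}\epsilon_i^{\nu-1}\chi^i\Big)\le\frac{CL}{\epsilon_0}.$$

This is (7). ∎

### A.2 Spectral Preliminaries

Let $P_n$ be the projection onto spherical harmonics of degree $n$. For uniform $y$, the variable $t(x,y)$ has the law $B(dt)\propto(t(1-t))^{d/2-1}dt$.

By the Funk–Hecke formula, a kernel $k(t(x,y))$ with $k\in L^1(B)$ acts on the range of $P_n$ as the scalar $\lambda_n[k]=\int kG_n\,dB$. Here $G_n$ is the Gegenbauer polynomial in the variable $t$, normalized so that $|G_n|\le G_n(1)=1$. Rodrigues' formula reads

$$(t(1-t))^{d/2-1}G_n(t)=\frac{(-1)^n\,\Gamma(d/2)}{\Gamma(n+d/2)}\,\partial_t^n\,(t(1-t))^{n+d/2-1}.$$

Let $\mu_{m,n}=\lambda_n[t^m]$. Integrating by parts $n$ times, we find that $\mu_{m,n}=0$ for $n>m$, and that for $n\le m$,

$$\mu_{m,0}=\frac{\Gamma(d)\,\Gamma(m+d/2)}{\Gamma(d/2)\,\Gamma(m+d)}\asymp(1+m)^{-d/2},\qquad\frac{\mu_{m,n+1}}{\mu_{m,n}}=\frac{m-n}{m+n+d}.\tag{9}$$

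For $n<m$, this ratio lies between $1-(2n+d)/m$ and $1-(2n+1)/(2m)$. Hence, for $m,n\ge1$,

$$\mu_{m,n}\le\mu_{m,0}\,e^{-n^2/(2m)},\qquad\text{and}\qquad\mu_{m,n}\ge\tfrac12\mu_{m,0}\ \text{ if }m\ge2dn^2.\tag{10}$$

Write $\Theta_L=\sum_mc_m^Lt^m$. For $n\ge1$, set $\lambda_n^L=\tau_L\lambda_n[\Theta_L]$. Then $\lambda_1^L=1$ and

$$\mathscr C_L(\alpha)=\frac12\sum_{n\ge1}\lambda_n^L\,\|P_n(\alpha-\beta)\|_2^2.\tag{11}$$

**Lemma 1 (Neighboring eigenvalues).** *For all $L$ and $n\ge1$,*

$$\lambda_{n+1}^L\le\lambda_n^L\le(d+3)\lambda_{n+1}^L+(d+1)e^{-n/4}.$$

*Proof.* The first inequality follows from (9). If $m\ge2n$, then (9) gives $\mu_{m,n}\le(d+3)\mu_{m,n+1}$. If $n\le m<2n$, then (10) gives $\mu_{m,n}\le e^{-n/4}\mu_{m,0}\le(d+1)e^{-n/4}\mu_{m,1}$. We multiply by $\tau_Lc_m^L$ and sum over $m$. ∎

### A.3 Proof of Theorem 2

Since $0\le\lambda_n^L\le1$, dominated convergence in (11) reduces the theorem to finding $\lambda_n^\infty=\lim_L\lambda_n^L$.

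**Second case.** The hypothesis says precisely that $\eta<d/2$ in (7). The functions $(\Theta_L-\Theta_L(0))/a_L$ are then dominated by $C(1-t)^{-\max(\eta,0)}$, which is in $L^1(B)$. Hence $\lambda_n[\Theta_L]/a_L\to\lambda_n[\Theta_\infty]$ for $n\ge1$. The claim follows with $\tau_\infty=1/\lambda_1[\Theta_\infty]$.

**First case.** We have

$$\lambda_n^L=\sum_{m\ge1}\big(\tau_Lc_m^L\mu_{m,1}\big)\,\frac{\mu_{m,n}}{\mu_{m,1}}.$$

The weights in parentheses sum to one. The ratios lie in $[0,1]$ and tend to $1$ as $m\to\infty$. To obtain $\lambda_n^\infty=1$, it thus suffices to show that $\tau_Lc_m^L\to0$ for each fixed $m\ge1$.

Suppose that the network is critical and smooth, with $d=2$. Then $c_m^L$ converges to the coefficient $c_m^\infty$ of $\Theta_\infty$. By (8) and (9),

$$\sum_mc_m^\infty\mu_{m,1}\ge\frac13\int\Theta_\infty\,dB=\infty.$$

Fatou's lemma gives $\tau_L\to0$, as required.

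Suppose now that the network is chaotic, possibly with $\gamma=0$. At $t=1/2$, we have $\psi'(t_i)\to\gamma$, and $\Theta_i$ and $\psi''(t_i)$ are bounded. For every $\tilde\gamma>\gamma$, equation (5) then gives

$$c_m^L\le2^m\Theta_L'(1/2)=O(\tilde\gamma^L).$$

To bound $\tau_L$, write $t_L=\sum_mw_mt^m$. The $w_m$ form a probability distribution with mean $\chi^L$, and $w_0=t_L(0)\le q$. By (1), $\Theta_L-tD_L$ has nonnegative coefficients, so $c_m^L\ge mw_m$. Jensen's inequality, conditionally on $m\ge1$, yields

$$\frac1{\tau_L}\ge c\sum_{m\ge1}w_m\,m^{1-d/2}\ge c\,(1-w_0)^{d/2}\chi^{L(1-d/2)}\ge c\,(1-q)^{d/2}\chi^{L(1-d/2)}.$$

Hence $\tau_Lc_m^L=O\big((\tilde\gamma\chi^{d/2-1})^L\big)$. By (3), this tends to zero for $\tilde\gamma$ close to $\gamma$. ∎

### A.4 A Maximum Principle for the Limiting Loss

Let $H^s$ be the space of functions $h$ with $\sum_n(1+n)^{2s}\|P_nh\|_2^2<\infty$. For $L\le\infty$, define

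$$\mathcal E_L(h,h')=\sum_{n\ge1}n(n+d-1)\,\lambda_n^L\,\langle P_nh,P_nh'\rangle,\qquad\mathcal E_L(h)=\mathcal E_L(h,h).$$

**Lemma 2 (Maximum principle).** *Under the hypotheses of Theorem 3, there is $s\in[0,1]$ such that $\lambda_n^\infty\asymp n^{-2s}$. For every $h\in H^{1-s}$, the positive part $h_+$ belongs to $H^{1-s}$, and $\mathcal E_\infty(h_+,h)\ge\mathcal E_\infty(h_+)$.*

*Proof.* In case (a), we have $s=0$ and $\mathcal E_\infty(h,h')=\int\nabla h\cdot\nabla h'$, so the claim is standard. Consider case (b).

*Eigenvalues.* By (8) and the Hardy–Littlewood Tauberian theorem, $\sum_{m\le R}c_m^\infty\sim cR^{1/2}$. Hence $\sum_{R<m\le2R}c_m^\infty\asymp R^{1/2}$ for large $R$.

We apply (10) to $\lambda_n^\infty=\tau_\infty\sum_mc_m^\infty\mu_{m,n}$. The single block $R=Cn^2$ gives $\lambda_n^\infty\ge cn^{1-d}$. Summing over dyadic $R$ gives

$$\lambda_n^\infty\le C\sum_RR^{(1-d)/2}e^{-n^2/(4R)}\le Cn^{1-d}.$$

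So $s=(d-1)/2$, which is $1/2$ or $1$.

*Subharmonicity.* Let $w=(1-t)^{-1/2}$ and $\omega(w)=(1-\psi(t))^{-1/2}$. We recall the argument of Terjék & González-Sánchez (2025) that $\omega$ is convex. By (4), $\psi'(1-r^2)=1-2\kappa\arcsin(r/\sqrt2)$. Therefore $1-\psi(1-r^2)=r^2(1-E(r))$, where $E$ has nonnegative Taylor coefficients, $E(0)=0$, and $E<1$ on $[0,1]$. It follows that

$$\omega(w)=w\,(1-E(1/w))^{-1/2}=w+\sum_{j\ge0}\omega_jw^{-j},\qquad\omega_j\ge0,$$

which is convex for $w>1$.

Put $J(t)=(1-t)^{3/2}U'(t)$. Differentiating Abel's equation gives

$$J(t)=\omega'\big((1-t)^{-1/2}\big)\,J(\psi(t)).$$

By (8), $J$ has a positive limit at $1$, so $J(t)=J(1^-)\prod_{i\ge0}\omega'(\epsilon_i^{-1/2})$. Each factor is positive and nondecreasing in $t$. Hence $J$ is nondecreasing.

On functions of $t$, the Laplacian is $\Delta=(t(1-t))^{1-d/2}\,\partial_t\,(t(1-t))^{d/2}\,\partial_t$. For $d\le3$, the function

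$$(t(1-t))^{d/2}\,U'(t)=t^{d/2}(1-t)^{(d-3)/2}J(t)$$

is nondecreasing. Thus $W=\tau_\infty\Delta\Theta_\infty$ is nonnegative on $[0,1)$.

*Representation of the form.* We have $\Delta(1-G_n)=n(n+d-1)G_n$. Multiply by $\tau_\infty\Theta_\infty$ and integrate by parts twice against $B$ on $[0,1-\delta]$. By (8), the boundary terms are $O(\delta^{(d-1)/2})$, so

$$n(n+d-1)\lambda_n^\infty=\int W\,(1-G_n)\,dB.$$

Now apply the Funk–Hecke formula to the bounded kernel $W\mathbf 1_{t\le1-\delta}$ and let $\delta\to0$. Monotone convergence gives, for every $h\in L^2$,

$$\mathcal E_\infty(h)=\frac12\iint W(t(x,y))\,(h(x)-h(y))^2\,dx\,dy.$$

Hence $\mathcal E_\infty(h_+)\le\mathcal E_\infty(h)$, and $h_+\in H^{1-s}$ whenever $h\in H^{1-s}$. The last claim follows by polarization from the inequality $(u_+-v_+)(u-v)\ge(u_+-v_+)^2$ for real $u,v$. ∎

### A.5 Dynamics at Finite Depth

The next lemma uses the classical coupling method (Dobrushin, 1979; Loeper, 2006). Its constants may depend on $L$, $M$ and the time horizon.

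**Lemma 3 (Well-posedness and dissipation).** *If $\alpha_0,\beta\le M$, then (2) has a unique global solution whose density is bounded on bounded time intervals. It satisfies*

$$\frac d{d\ell}\mathscr C_L(\alpha_\ell)=-\int\alpha_\ell|\nabla f_{\alpha_\ell}|^2,\qquad\frac d{d\ell}\int\alpha_\ell\log\alpha_\ell=-\mathcal E_L(\alpha_\ell,\alpha_\ell-\beta).\tag{12}$$

*Every particle solution with empirical data $\hat\alpha_0,\hat\beta$ satisfies*

$$\mathcal W_1(\hat\alpha_\ell,\alpha_\ell)\le C\big(\mathcal W_1(\hat\alpha_0,\alpha_0)+\mathcal W_1(\hat\beta,\beta)\big).\tag{13}$$

*Proof. Kernel regularity.* For both types of activation, $r\mapsto\psi'(1-r^2)$ is smooth on $[0,1]$. So is

$$r\mapsto\sqrt{1-\psi(1-r^2)}=r\Big(\int_0^12v\,\psi'(1-r^2v^2)\,dv\Big)^{1/2}.$$

By (1), $k_L(x,y)=F(|x-y|)$ with $F\in C^\infty[0,2]$ and $F'\le0$. As $\Delta_x|x-y|$ is bounded below, $\Delta_xk_L\le C$ off the diagonal.

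Let $\Gamma=\tau_L\nabla_xk_L$, which is bounded. The inequality $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$ gives, for $x\ne y$,

$$|\Gamma(x,y)-\Gamma(x',y')|\le C\,\frac{|x-x'|+|y-y'|}{|x-y|}.\tag{14}$$

This remains true when $x'=y'$, for any bounded choice of $\Gamma(x',x')$, because the fraction is then at least $1$.

Since $d\ge2$, the functions $y\mapsto1/|x-y|$ are uniformly integrable. For a bounded probability density $\rho$, it follows that $f_\rho\in C^2$, with derivatives taken under the integral. Moreover, $\Delta f_\rho\le C_0$, with $C_0$ independent of $\rho$.

*Existence and uniqueness.* Let $\Phi^0_\ell=\mathrm{id}$. Given $\Phi^i$, set $\rho^i_\ell=(\Phi^i_\ell)_\sharp\alpha_0$, and let $\Phi^{i+1}$ be the flow of $-\nabla f_{\rho^i_\ell}$. Liouville's formula gives

$$\rho_\ell^{i+1}\circ\Phi_\ell^{i+1}=\alpha_0\,\exp\int_0^\ell(\Delta f_{\rho_u^i})\circ\Phi_u^{i+1}\,du\le Me^{C_0\ell}.\tag{15}$$

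Let $\delta_i(\ell)=\int|\Phi_\ell^{i+1}-\Phi_\ell^i|\,d\alpha_0$. In (14), each term of the numerator depends on one variable only. We integrate the denominator in the other variable, whose law has a bounded density. This gives $\delta_i'\le C(\delta_i+\delta_{i-1})$, hence $\delta_i\le2(C\ell)^i/i!$.

The iterates therefore converge to a solution satisfying (15). Any bounded solution has a Lipschitz velocity field and is transported by its flow, so the same estimate proves uniqueness.

*Identities.* Differentiating the loss along the flow gives the first identity in (12). By (15), the derivative of the entropy is $\int\alpha_\ell\,\Delta f_{\alpha_\ell}$. Expanding this in spherical harmonics gives the second identity.

*Particles.* Couple $\alpha_0$ with $\hat\alpha_0$, and $\beta$ with $\hat\beta$, optimally. Let $\delta(\ell)$ be the mean distance between coupled trajectories. We apply (14) with the unprimed variables drawn from the bounded densities, and obtain $\delta'\le C(\delta+\mathcal W_1(\hat\beta,\beta))$. Grönwall's lemma gives (13). ∎

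### A.6 Proofs of Theorem 3 and Its Corollaries

Let $X$ range over the rotation fields $x_i\partial_j-x_j\partial_i$ with $i<j$. They satisfy $\sum_XX^2=\Delta$ and $|Xf|\le|\nabla f|$. Each $X$ commutes with $P_n$, and is skew-adjoint with norm at most $n$ on its range. Let $s$ be given by Lemma 2.

**Lemma 4 (Stationary states).** *Let $\alpha,\beta\in H^{1-s}$ be probability densities. Set $h=\alpha-\beta$ and $f=\sum_{n\ge1}\lambda_n^\infty P_nh$. If $\alpha\,Xf=0$ almost everywhere for every $X$, then $\alpha=\beta$.*

*Proof.* Fix $X$ and set $v=Xf$, which belongs to $H^s$. Since $0\le h_+\le\alpha$, we have $h_+v=0$ almost everywhere.

Let $R_\theta=e^{\theta X}$, which acts by rotating the argument. At almost every point where $h_+\cdot R_\theta v\ne0$, both $v$ and $R_\theta h_+$ vanish. Therefore

$$|\langle h_+,R_\theta v-v\rangle|\le\int|R_\theta h_+-h_+|\,|R_\theta v-v|\le\|R_\theta h_+-h_+\|_2\,\|R_\theta v-v\|_2.\tag{16}$$

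On the range of $P_n$, the operator $R_\theta-\mathrm{id}$ has norm at most $\min(2,n|\theta|)$. For $u\in H^a$ with $a\in[0,1]$, it follows that $\|R_\theta u-u\|_2=O(|\theta|^a)$. If $a<1$, dominated convergence improves this to $o(|\theta|^a)$.

Now $h_+\in H^{1-s}$ and $v\in H^s$, and at least one of these two exponents is below $1$. So the right side of (16) is $o(|\theta|)$.

Since $\sum_nn\|P_nh_+\|_2\|P_nv\|_2<\infty$, we may divide (16) by $|\theta|$ and let $\theta\to0$ term by term. We obtain

$$\sum_n\langle P_nh_+,X^2P_nf\rangle=0.$$

Summing over $X$ gives $\mathcal E_\infty(h_+,h)=0$. By Lemma 2, $\mathcal E_\infty(h_+)=0$, so $h_+$ is constant. As $h$ has mean zero, this forces $h=0$. ∎

**Lemma 5 (Almost stationary states).** *Let $L_j\to\infty$. Let $\alpha^j,\beta^j$ be probability densities, each bounded, and let $f^j$ be the corresponding discriminator of depth $L_j$. Suppose that $\mathcal E_{L_j}(\alpha^j)$ and $\mathcal E_{L_j}(\beta^j)$ are bounded in $j$, and that $\int\alpha^j|\nabla f^j|^2\to0$. Then $\mathscr C_{L_j}(\alpha^j)\to0$, the loss being computed with target $\beta^j$.*

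*Proof.* It suffices to prove the claim along any subsequence on which $\alpha^j$ and $\beta^j$ converge weakly to measures $\alpha$ and $\beta$. Their projections on each degree then converge. By Fatou's lemma, $\mathcal E_\infty(\alpha)$ and $\mathcal E_\infty(\beta)$ are finite, so both limits have densities in $H^{1-s}\subseteq L^2$. Define $h$ and $f$ as in Lemma 4, and let $h^j=\alpha^j-\beta^j$.

Fix $X$ and a polynomial $\xi$ of degree $r$. By the Cauchy–Schwarz inequality and the last hypothesis,

$$\sum_{n\ge1}\lambda_n^{L_j}\langle P_n(\xi\alpha^j),XP_nh^j\rangle=\int\xi\,\alpha^j\,Xf^j\longrightarrow0.\tag{17}$$

Multiplication by $\xi$ shifts degrees by at most $r$, so

$$P_n(\xi\alpha^j)=\sum_{|n'-n|\le r}P_n(\xi P_{n'}\alpha^j).$$

In particular, each term of (17) converges as $j\to\infty$.

We now bound the tails. For $n>r$ and $|n'-n|\le r$, Lemma 1 gives $\lambda_n^{L_j}\le C_r(\lambda_{n'}^{L_j}+e^{-n/4})$. Since $\alpha^j$ is a probability density, $\|P_{n'}\alpha^j\|_2^2$ is at most the rank of $P_{n'}$, which grows polynomially. Hence

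$$\sum_{n>r}n^2\lambda_n^{L_j}\|P_n(\xi\alpha^j)\|_2^2\le C_\xi\big(\mathcal E_{L_j}(\alpha^j)+1\big).$$

By Cauchy–Schwarz, for $n_0>r$, the terms $n>n_0$ of (17) contribute at most

$$\frac{C_\xi}{n_0}\big(\mathcal E_{L_j}(\alpha^j)+1\big)^{1/2}\,\mathcal E_{L_j}(h^j)^{1/2}.$$

This is $O(1/n_0)$ uniformly in $j$. We can therefore pass to the limit in (17), which gives $\int\xi\,\alpha\,Xf=0$.

The function $\alpha\,Xf$ is integrable, as a product of two $L^2$ functions, and $\xi$ is an arbitrary polynomial. So $\alpha\,Xf=0$, and Lemma 4 yields $\alpha=\beta$.

Thus $P_nh^j\to0$ for every $n$. In (11), the terms $n>n_0$ contribute at most $\mathcal E_{L_j}(h^j)/n_0^2$. The loss therefore tends to zero. ∎

**Proof of Theorem 3.** Since $\lambda_n^L\le1$, we have

$$\mathscr C_L(\alpha_0)\le\tfrac12\|\alpha_0-\beta\|_2^2\le M,\qquad\mathcal E_L(\beta)\le\|\nabla\beta\|_2^2\le M^2.$$

The entropy is nonnegative, and is initially at most $\log M$. Moreover, $2\mathcal E_L(\alpha,\alpha-\beta)\ge\mathcal E_L(\alpha)-\mathcal E_L(\beta)$. Integrating (12) over $[0,T]$ thus gives

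$$\int_0^T\!\!\int\alpha_\ell|\nabla f_{\alpha_\ell}|^2\,d\ell\le M,\qquad\int_0^T\mathcal E_L(\alpha_\ell)\,d\ell\le TM^2+2\log M.$$

For $T\ge1$, there is consequently a time $\ell\le T$ such that

$$T\int\alpha_\ell|\nabla f_{\alpha_\ell}|^2+\mathcal E_L(\alpha_\ell)\le M+M^2+2\log M.\tag{18}$$

Suppose that the theorem fails for some $M$ and $\varepsilon$. Then there are $L_j\to\infty$, $T_j\to\infty$ and admissible data $\alpha_0^j,\beta^j$ whose solutions satisfy

$$\mathscr C_{L_j}(\alpha_{T_j}^j)+\mathcal W_1(\alpha_{T_j}^j,\beta^j)>\varepsilon.$$

Choose $\ell_j\le T_j$ as in (18). Lemma 5 shows that $\mathscr C_{L_j}(\alpha^j_{\ell_j})\to0$. The loss is nonincreasing in time, so $\mathscr C_{L_j}(\alpha^j_{T_j})\to0$ as well.

Since $\lambda_n^{L_j}\to\lambda_n^\infty>0$, equation (11) gives $P_n(\alpha_{T_j}^j-\beta^j)\to0$ for every $n$. Polynomials are dense in $C(\mathbb S^d)$ and the sphere is compact, so $\mathcal W_1(\alpha_{T_j}^j,\beta^j)\to0$. This is a contradiction. ∎

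**Proof of the corollaries.** Empirical measures converge almost surely in $\mathcal W_1$, so Corollary 1 follows from Theorem 3 and (13). For Corollary 2, the centered absolute value has $\psi(0)=\psi'(0)=0$ and $\chi=\pi/(\pi-2)>1$. Hence $\gamma=0$, and (3) holds for every $d$. ∎
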